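# Hypothesis Transfer Learning Beyond Uniform Stability: The Sharp Regularization Threshold for Leave-One-Out

Claude

*Autonomous unpublished manuscript*

## Abstract

*Hypothesis transfer learning* (HTL) corrects a source hypothesis on a small target sample, and leave-one-out is the natural way to check whether the correction helped. Its classical distribution-free justification requires a regularization parameter $\lambda\gg1/n$, a range in which the training error is already reliable. We show that the true threshold is $1/n^2$. For regularized empirical risk minimization with the logistic, softplus, exponential or squared hinge loss, leave-one-out estimates the ramp risk consistently, uniformly over distributions, bounded kernels, sources of bounded risk and additional convex penalties, if and only if $\lambda n^2\to\infty$. The reason is a square-root law. For $\lambda\ll1/n$, the worst-case hypothesis stability, averaged over sample sizes, has exact order $\min\{1,\sqrt{\mathcal R[h_S]/\lambda}\,/n\}$, where $\mathcal R[h_S]$ is the target risk of the source. This law also covers the squared loss. For the hinge loss, the threshold remains $1/n$.

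## 1. Introduction

In HTL the learner receives a source hypothesis $h_S$ and $n$ labelled target points. It usually adds to $h_S$ a correction fitted by regularized empirical risk minimization (RERM). The correction can make a good source worse, and a scarce sample leaves little room for a validation set. It therefore matters when the leave-one-out (*l.o.o.*) estimate can be trusted.

The classical tool for this question is hypothesis stability (Devroye and Wagner, 1979; Bousquet and Elisseeff, 2002). Kuzborskij and Orabona (2013) applied it to HTL with least squares. Aghbalou and Staerman (2023), whose work is our starting point, treated five classification losses. For a kernel bounded by $\kappa$ and $\alpha=\kappa/\lambda$, they obtained stability of order $\alpha\Psi(\mathcal R[h_S])/n$ for explicit functions $\Psi$, and proposed it as a basis for cross-validation.

For a source of fixed quality, these bounds vanish only if $\lambda n\to\infty$. The same is true of uniform stability bounds. Yet *l.o.o.* is most needed when $\lambda\lesssim1/n$, because then each point can fit its own label and the training error is misleading. A fixed penalty added to an unnormalized sum of losses, a common software default, is already in this range.

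Guarantees in this range have relied on assumptions about the design. For ridge regression, see Hastie et al. (2022) and Misiakiewicz and Saeed (2024). The results closest to ours concern generalized linear models in dimension $p\asymp n$. Rahnama Rad et al. (2020) prove a mean squared error $O(1/n)$ for *l.o.o.* with smooth penalties, and Zou et al. (2024) allow nonsmooth penalties and convex constraints under Gaussian designs. Both handle unbounded test losses, which we do not. Both also assume that the feature covariance has operator norm $O(1/p)$, so that a bounded change of the parameter is automatically invisible at a test point. An intercept or a single dominant kernel eigenvalue breaks this assumption. For more recent high-dimensional analyses, see arXiv:2612.22189 and arXiv:2612.41595.

**Contributions.** We determine how far stability and *l.o.o.* extend when the only assumption on the features is boundedness.

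- We prove that hypothesis stability is $O(\sqrt{\alpha\mathcal R[h_S]}/n+1/n)$ on average over $n$ when $\alpha\ge n$, with a matching lower bound (Theorems 3.2 and 3.3). This also gives the worst-case error of *l.o.o.* up to logarithms (Theorem 4.1).
- Without averaging over $n$, we prove that *l.o.o.* is uniformly consistent exactly when $\lambda n^2\to\infty$ (Theorem 4.2 and Corollary 4.3).
- We show that the extended range depends on the loss: it is not available for the hinge (Proposition 4.4).

The main tool is a counting argument showing that near-minimizers of the RERM objective predict alike near the decision boundary, even when they all overfit (Theorem 3.1). It is related to sample compression (Littlestone and Warmuth, 1986; Campi and Garatti, 2023), but the predictor is never compressed. Instead we *enlarge* the sample by the test points at which predictions move, and show that the original sample can be recovered from the enlarged one.

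## 2. Background and Preliminaries

### 2.1 Hypothesis Transfer Learning

The target sample $D=(Z_1,\dots,Z_n)$ is i.i.d. from a distribution on $\mathcal X\times\{-1,1\}$, and $Z$ is an independent test point. The source $h_S:\mathcal X\to\mathbb R$ is fixed. An algorithm returns a score $\mathcal A(D)$, whose margin at $z=(x,y)$ is $u_D(z)=y\,\mathcal A(D)(x)$. For a convex loss $\phi\ge0$, write
$$\mathcal R[f]=\mathbb E\,\phi(Yf(X)),\qquad \rho=\mathcal R[h_S].$$

### 2.2 Algorithmic Stability

Fix $b>0$. A *cost* is an $L$-Lipschitz function $\psi:\mathbb R\to[0,1]$, with $L\ge1$, that is constant on $(-\infty,-b]$ and on $[b,\infty)$. The *ramp* is the cost that decreases linearly from $1$ to $0$ on $[-b,b]$.

Let $D^{\setminus i}$ be the sample without $Z_i$. The hypothesis stability ($r=1$) and its $L_2$ version ($r=2$) are
$$\beta_r(n)=\big\|\psi(u_D(Z))-\psi(u_{D^{\setminus i}}(Z))\big\|_r .$$
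The expected cost, its *l.o.o.* estimate and the mean squared error of that estimate are
$$R_\psi(D)=\mathbb E[\psi(u_D(Z))\mid D],\qquad \widehat R_{\rm loo}(D)=\frac1n\sum_{i=1}^n\psi(u_{D^{\setminus i}}(Z_i)),\qquad Q(n)=\mathbb E\big(\widehat R_{\rm loo}-R_\psi\big)^2 .$$

### 2.3 Working Framework

Let $\mathcal H$ be a separable reproducing kernel Hilbert space with kernel $k$. Let $\Omega:\mathcal H\to[0,\infty]$ be convex and lower semicontinuous, with $\Omega(0)=0$. Define
$$\Gamma(h)=n\big(\lambda\|h\|^2+\Omega(h)\big),\qquad F_D(h)=\sum_{(x,y)\in D}\phi\big(y(h_S(x)+h(x))\big)+\Gamma(h).$$
RERM returns $\mathcal A(D)=h_S+\hat h_D$, where $\hat h_D$ minimizes $F_D$. The case $\Omega=0$ is the algorithm of Aghbalou and Staerman (2023). General $\Omega$ covers elastic nets and convex constraints, in the spirit of the strongly convex regularizers of Kuzborskij and Orabona (2017).

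When points are removed or added, $\Gamma$ is kept fixed. Remark 4.3 treats the alternative convention.

## 3. Stability Analysis

**Assumption 1.** $\sup_xk(x,x)\le\kappa$ and $\rho<\infty$.

We set $\alpha=\kappa/\lambda$ and $\mu=1\wedge(n/\alpha)$, so that $1/(\mu n)=(\alpha\vee n)/n^2$.

**Assumption 2.** The derivative $\phi'$ is locally absolutely continuous and $\phi'(0)<0$. For some $c\in(0,1/b]$, almost everywhere,
$$\phi''\ge c\ \text{ on }[-2b,2b],\qquad \phi''\ge c\,(1\wedge|\phi'|)\ \text{ on }[2b,\infty).$$

The table shows that the five losses of Aghbalou and Staerman (2023) qualify.

| Loss | $\phi(u)$ | $\phi''$ | Admissible $b$ |
|---|---|---|---|
| Exponential | $e^{-u}$ | $\lvert\phi'\rvert$ | any |
| Logistic | $\log(1+e^{-u})$ | $\lvert\phi'\rvert(1-\lvert\phi'\rvert)$ | any |
| Softplus | $s\log(1+e^{(1-u)/s})$ | $\lvert\phi'\rvert(1-\lvert\phi'\rvert)/s$ | any |
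| Squared hinge | $(1-u)_+^2$ | $2\cdot\mathbf 1\{u<1\}$ | $b\le1/2$ |
| MSE | $(1-u)^2$ | $2$ | any |

Both assumptions are in force unless stated otherwise. The letters $C,c_0,c_1$ denote positive constants depending only on $\phi$ and $b$.

### 3.1 Hypothesis Stability

The first result applies to any competitor with a nearly optimal objective value. Put $H(x)=x\ln(3+1/x)$, an increasing function with $H(0)=0$.

**Theorem 3.1.** *Let $D$ have size $m\ge2$. Let $h'\in\mathcal H$ be a measurable function of $D$ and of an independent variable $\omega$, and let $Z$ be independent of both. Set*
$$\theta=\frac{\mathbb E[F_D(h')-F_D(\hat h_D)]}{\mu m}.$$
*Let $u'(z)$ be the margin of $h_S+h'$. Let $I(z)$ be the closed interval between $u_D(z)$ and $u'(z)$, and $|I(z)|$ its length. For $0<t\le2b$:*

*(i)* $\mathbb P\big(|I(Z)|\ge t,\ I(Z)\cap[-b,b]\ne\emptyset\big)\le C\big(H(\theta/t^2)+1/m\big)$.

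*(ii) If $\mathcal N$ counts the $z\in D$ with $u_D(z)<-b$ and $|I(z)|\ge t/16$, then*
$$\mathbb P\big(|I(Z)|\ge t,\ \min I(Z)\le b\big)\le C\big(H(\theta/t^2+\mathbb E\mathcal N/m)+1/m\big).$$

*(iii) For every cost, $G=|\psi(u'(Z))-\psi(u_D(Z))|$ satisfies*
$$\mathbb EG\le CL(\sqrt\theta+1/m),\qquad \mathbb EG^2\le CL^2(\theta\ln^2m+1/m).$$

*Proof.* See Appendix B.1.

To apply this to the deletion of one point, define
$$\mathcal E_n=\mathbb E\big[F_{D^{\setminus n}}(\hat h_D)-F_{D^{\setminus n}}(\hat h_{D^{\setminus n}})\big],\qquad \theta_n=\mathcal E_n\,\frac{\alpha\vee n}{n^2}.$$

**Theorem 3.2.** *For $n\ge3$,*
$$\beta_1(n)\le CL\big(\sqrt{\theta_n}+1/n\big),\qquad \beta_2(n)^2\le CL^2\big(\theta_n\ln^2n+1/n\big).$$
*Moreover $\mathcal E_n\le\mathbb E\,\mathcal R[\mathcal A(D^{\setminus n})]$, and $\frac1N\sum_{n=N+1}^{2N}\mathcal E_n\le2\rho$ for fixed $\lambda$ and $N\ge2$. Consequently*
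$$\frac1N\sum_{n=N+1}^{2N}\beta_1(n)\le CL\,\frac{\sqrt{(\alpha\vee N)\,\mathcal R[h_S]}+1}{N}.$$

*Proof.* See Appendix B.2.

The quantity $\sqrt{\alpha\mathcal R[h_S]}$ is the usual a priori bound on the size of the correction $\hat h_D$. Stability is thus this size divided by $n$, whereas earlier bounds involve at least its square. No exponential factor appears, even for the exponential loss.

**Remark 3.1 (Training error).** The generalization gap need not vanish in the new range. Take $k(x,x')=\mathbf 1\{x=x'\}$, the uniform distribution on a very large finite set, $h_S=0$ and $\Omega=0$. Unseen points have margin $0$. Distinct training points have the margin $v$ solving $-\phi'(v)=2n\lambda v$, which stays away from $0$ when $n\lambda$ is bounded.

### 3.2 Lower Bounds for Popular Losses

Learning rules that depend on a parity are a classical way to defeat *l.o.o.* (Kearns and Ron, 1999). Strongly convex RERM can implement such a rule, with exactly the amplitude that Theorem 3.2 permits.

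**Theorem 3.3.** *Let $\phi$ be one of the five losses. For each $\rho\in(0,\phi(0)]$ there is $c_\rho\in(0,\rho]$ with the following property. Let $N\ge2$, $\alpha\ge N/c_\rho$, $\epsilon>0$ and*
$$0<t\le\min\{1/4,\ c_0\sqrt{\alpha\rho}/N\}.$$
*There is a problem with a linear kernel, $\mathcal R[h_S]=\rho$ and $\Omega$ the indicator of a polytope such that, for each $n\in[N,2N]$, with probability at least $1-\epsilon$,*
$$u_{D^{\setminus i}}(Z_i)=(-1)^{n-1}t\ \text{ for all }i,\qquad \mathbb P\big(u_D(Z)=(-1)^nt\mid D\big)\ge1-\epsilon .$$
*In particular, for the ramp, both $\beta_1(n)$ and $\sqrt{Q(n)}$ can be at least $c_1\min\{1,\sqrt{\alpha\rho}/N\}$ for all $n\in[N,2N]$.*

*Proof.* See Appendix B.3.

For odd $n$ and $\rho<\phi(0)$, this is negative transfer that *l.o.o.* cannot see. The source classifies perfectly, *l.o.o.* reports no mistake, and the returned classifier is almost always wrong.

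The threshold $1/n^2$ is also present without any constraint. Write $u^-=\max(-u,0)$ and
$$\beta^-(n)=\mathbb E\big[b\wedge|u_D(Z)^--u_{D^{\setminus n}}(Z)^-|\big].$$

**Proposition 3.4.** *Let $\phi$ be one of the five losses.*

*(i) If $n\to\infty$, $\theta_n\to0$ and $\rho$ stays bounded, then $\beta^-(n)\to0$. For the exponential, squared hinge and MSE losses, $\beta^-(n)\le C(\sqrt{\theta_n}+1/n)$.*

*(ii) For $N$ large and $\alpha\ge N$, there is a problem with $\Omega=0$ and $h_S=0$ in which $\beta^-(n)\ge c_1\min\{1,\sqrt\alpha/N\}$ for all $n\in[N,2N]$.*

*Proof.* See Appendix B.4.

## 4. Leave-One-Out Guarantees for HTL with Surrogate Losses

### 4.1 Estimation Error

**Theorem 4.1.** *For $n\ge3$, $Q(n)\le CL^2(\theta_n\ln^2n+1/n)$. For fixed $\lambda$ and $N\ge2$,*
$$\frac1N\sum_{n=N+1}^{2N}Q(n)\le CL^2\left(\frac{(\alpha\vee N)\,\mathcal R[h_S]\ln^2N}{N^2}+\frac1N\right).$$

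*Proof.* Combine Theorem 3.2 with Lemma A.4. ∎

At $\lambda\asymp1/N$, the root mean squared error is $O(\ln N/\sqrt N)$ in every dimension and for every distribution. In the range of Theorem 3.3, the bound is optimal up to the factor $\ln^2N$.

### 4.2 The Threshold at Every Sample Size

Theorem 4.1 leaves room for exceptional sample sizes at which $\mathcal E_n$ is large. For monotone losses, *l.o.o.* remains consistent there too.

**Theorem 4.2.** *Suppose also that $\phi$ is nonincreasing and $|\phi'|\le C(1+\phi)$. If $\rho\le\rho_0$, then for every $n$,*
$$Q(n)\le C'\Big(\frac{\alpha\vee n}{n^2}\Big)^{1/8},$$
*where $C'$ depends only on $\phi,b,L,\rho_0$.*

*Proof.* See Appendix B.5.

**Corollary 4.3.** *Let $\phi$ be the exponential, logistic, softplus or squared hinge loss, and let $\psi$ be the ramp. Fix $\kappa,\rho_0>0$ and a sequence $\lambda_n>0$. Take the supremum over all distributions, kernels bounded by $\kappa$, sources with $\mathcal R[h_S]\le\rho_0$, and penalties $\Omega$. Then*
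$$\sup Q(n)\to0\quad\Longleftrightarrow\quad\lambda_nn^2\to\infty .$$

*Proof.* Sufficiency is Theorem 4.2. If $\lambda_nn^2$ is bounded along a subsequence, then along it $n/\alpha\to0$ and $\sqrt\alpha/n$ is bounded below. Apply Theorem 3.3 with $N=n$ and $\rho=\rho_0\wedge\phi(0)$. ∎

Convexity of the loss alone does not give this threshold.

**Proposition 4.4.** *For the hinge loss $(1-u)_+$, $\sup Q(n)\to0$ if $\lambda_nn\to\infty$. However, for $N\ge2$, $\alpha\ge384N$ and $\epsilon>0$, the margin identities of Theorem 3.3 hold with $t=1/128$ for some problem with $\rho\le2$ and a polyhedral penalty $\Omega$.*

*Proof.* See Appendix B.3.

**Remark 4.1 (Classification error).** Let $\widehat L_t$ be the fraction of *l.o.o.* margins that are at most $t$. For $0<t\le b\wedge1$, apply Theorem 4.1 and Markov's inequality to the ramps on $[-t,0]$ and $[0,t]$. With probability at least $1-\delta$,
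$$\widehat L_{-t}-\varepsilon\le\mathbb P(u_D(Z)\le0\mid D)\le\widehat L_t+\varepsilon,\qquad \varepsilon^2=\frac{C(\theta_n\ln^2n+1/n)}{t^2\delta}.$$
By Theorem 3.3, the slack $t$ cannot be removed.

**Remark 4.2 (Negative transfer).** Suppose *l.o.o.* selects among finitely many choices of source, loss and $\lambda$, with errors $Q_1(n),\dots,Q_K(n)$. The selected model's cost exceeds the best one by at most $2(\sum_jQ_j(n))^{1/2}$ in expectation. Including $h_S=0$ among the choices therefore protects against negative transfer throughout the range $\lambda\gg n^{-2}$ of Corollary 4.3.

**Remark 4.3 (Normalization).** Some implementations fit $D^{\setminus i}$ with the penalty $(1-1/n)\Gamma$. The resulting $h'$ satisfies
$$F_{D^{\setminus i}}(h')-\min F_{D^{\setminus i}}\le\Gamma(h')/n\le F_{D^{\setminus i}}(0)/(n-1),$$
and the right side has mean $\rho$. By Theorem 3.1(iii), Theorems 3.2, 4.1 and 4.2 hold for this convention, with $\mathcal E_n+\rho$ replacing $\mathcal E_n$ in $\theta_n$.

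## 5. Conclusion

For the standard curved classification losses, distribution-free stability extends from $\lambda\gg1/n$ to $\lambda\gg1/n^2$, and a better source extends it further. Three limitations remain. Our costs are bounded. The exponent in Theorem 4.2 is not optimized. Finally, the lower bounds for *l.o.o.* use a nonzero $\Omega$: for the pure ridge penalty, we prove that stability in the sense of $\beta^-$ stops at $1/n^2$, but not that *l.o.o.* does.

## Appendix A. Preliminary Results

Multiplying $k$ and $\lambda$ by the same factor changes neither the algorithm nor $\alpha$. In the upper bounds we therefore take $\kappa=1$. Put $\xi(z)=y\,k(x,\cdot)$, so that $\|\xi(z)\|\le1$ and the margin of $h_S+h$ is $yh_S(x)+\langle h,\xi(z)\rangle$.

If $I$ is the interval between $u$ and $v$, the Bregman divergence of $\phi$ is
$$d(v,u)=\phi(v)-\phi(u)-\phi'(u)(v-u)=\int_I|v-x|\,\phi''(x)\,dx .$$

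**Lemma A.1.** *We have $-\sum_{z\in D}\phi'(u_D(z))\xi(z)\in\partial\Gamma(\hat h_D)$. If $h_S+h'$ has margins $u'$, then*
$$F_D(h')-F_D(\hat h_D)\ge\mu\|h'-\hat h_D\|^2+\sum_{z\in D}d\big(u'(z),u_D(z)\big).$$

*Proof.* The first claim is the optimality condition. For the second, expand each loss around $u_D(z)$, and apply the strong convexity of $\Gamma$ with this subgradient. The linear terms cancel, and $n\lambda\ge\mu$. ∎

**Lemma A.2.** *Let $0<\tau\le b/8$ and $|v-u|\ge\tau$.*

*(a) If $I$ meets $[-3b/2,3b/2]$, then $d(v,u)\ge c\tau^2/2$.*

*(b) If $\max I\ge-3b/2$, then $d(v,u)\ge c\tau^2(1\wedge|\phi'(u)|)/8$.*

*Proof.* In case (a), $I$ contains an interval of length $\tau$ inside $[-2b,2b]$. The integral of $|v-x|$ over it is at least $\tau^2/2$.

For (b), part (a) lets us assume $I\subset(3b/2,\infty)$. Let $a=1\wedge|\phi'(u)|$, and let $I'\subset I$ be the interval of length $\tau/2$ with endpoint $u$. If $|\phi'|\ge a/2$ on $I'$, then $\int_{I'}\phi''\ge ca\tau/4$. Otherwise $\phi'$ varies by at least $a/2\ge ca\tau/4$ on $I'$, which gives the same bound. Finally, $|v-x|\ge\tau/2$ on $I'$. ∎

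The next lemma is the perceptron covering argument (cf. Zhang, 2002).

**Lemma A.3.** *Let $\|\xi_1\|,\dots,\|\xi_q\|\le1$, $f\in\mathcal H$ and $\tau>0$. There is $a\in\mathbb Z^q$ with $\|a\|_1\le\|f\|^2/\tau^2$ and $|\langle f-\tau\sum_la_l\xi_l,\xi_j\rangle|\le\tau$ for all $j$.*

*Proof.* Start from $r=f$. While some $|\langle r,\xi_j\rangle|>\tau$, subtract $\tau\,\mathrm{sign}(\langle r,\xi_j\rangle)\xi_j$ from $r$. Each step lowers $\|r\|^2$ by at least $\tau^2$. ∎

The last lemma is a standard covariance calculation (cf. Bayle et al., 2020).

**Lemma A.4.** *For any symmetric algorithm, $\sqrt{Q(n)}\le\frac1{2\sqrt n}+(1+\sqrt2)\beta_2(n)$.*

*Proof.* Let $g_i=\psi(u_{D^{\setminus i}}(Z_i))-R_\psi(D^{\setminus i})$, and let $\mathbb E_i$ integrate over $Z_i$. Then $\mathbb E_ig_i=0$ and $\mathbb Eg_i^2\le1/4$. Hence
$$\mathbb Eg_1g_2=\mathbb E(g_1-\mathbb E_2g_1)(g_2-\mathbb E_1g_2)\le\mathbb E(g_1-\mathbb E_2g_1)^2=\tfrac12\mathbb E(g_1-g_1')^2,$$
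where $g_1'$ uses an independent copy of $Z_2$. The training sets in $g_1$ and $g_1'$ are one-point deletions of a common sample of size $n$, independent of $Z_1$. Centring in $Z_1$ does not increase the $L_2$ norm, so $\|g_1-g_1'\|_2\le2\beta_2(n)$. Thus $\mathbb E(\frac1n\sum_ig_i)^2\le\frac1{4n}+2\beta_2(n)^2$. To finish, use $\|R_\psi(D^{\setminus i})-R_\psi(D)\|_2\le\beta_2(n)$. ∎

## Appendix B. Technical Proofs of the Main Results

### B.1 Proof of Theorem 3.1

Assume $\theta<\infty$. Let $\tau=t/16\le b/8$, $g=\lfloor m/2\rfloor$ and $q=m+g$. Draw $Z_1,\dots,Z_q$ i.i.d., and condition on them and on $\omega$. Write $\xi_j=\xi(Z_j)$, and identify each $m$-subset $D\subset[q]$ with its subsample. For each such $D$, put
$$u_j=u_D(Z_j),\qquad \delta_j=\langle h'-\hat h_D,\xi_j\rangle,\qquad I_j=I(Z_j),\qquad K=\frac{F_D(h')-F_D(\hat h_D)}{\mu\tau^2}.$$
Lemma A.1 gives
$$\|h'-\hat h_D\|^2\le K\tau^2,\qquad \sum_{j\in D}d(u_j+\delta_j,u_j)\le\mu K\tau^2. \tag{1}$$

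**Part (i).** Let
$$J=\{j\notin D:\ |\delta_j|\ge t,\ I_j\cap[-b,b]\neq\emptyset\},\qquad U=D\cup J .$$
We construct a message $x_D\in\mathbb Z^{5q}$, with $\|x_D\|_1\le CK$, such that $(U,x_D)$ determines $D$. The decoder knows $Z_1,\dots,Z_q$, $t$ and the parameters of the algorithm.

*Step 1: the displacement.* By Lemma A.3 and (1), a vector $a$ with $\|a\|_1\le K$ determines numbers $\tilde\delta_j$ with $|\tilde\delta_j-\delta_j|\le\tau$ for all $j$. The decoder computes
$$S=\{j\in U:|\tilde\delta_j|\ge2\tau\},\qquad \pi_j=-b-2\tau-(\tilde\delta_j)_+ .$$
Then $J\subset S$, so $U\setminus S\subset D$. Also $|\delta_j|\ge\tau$ on $S$. Since $\max I_j=u_j+(\delta_j)_+$, every $j\in J$ has $u_j>\pi_j$.

Let $A=\{j\in D\cap S:u_j>\pi_j\}$. For $j\in A$ we have $\max I_j>-b-3\tau\ge-3b/2$. Lemma A.2(b) and (1) give
$$\sum_{j\in A}\big(1\wedge|\phi'(u_j)|\big)\le8\mu K/c. \tag{2}$$

*Step 2: the derivatives on $A$.* Let $E=\{j\in A:|\phi'(u_j)|>\mu\}$. Since $\mu\le1$, (2) gives $|E|\le8K/c$.

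Set $p_j=\phi'(u_j)/\mu\in[-1,1]$ for $j\in A\setminus E$, and $p_j=0$ otherwise. By (2), $\|p\|_1\le8K/c$. Following Maurey's method (Pisier, 1981), round the $p_j$ independently to $\zeta_j\in\{0,\mathrm{sign}\,p_j\}$ with mean $p_j$. With $r=\sum_j(\zeta_j-p_j)\xi_j$, the mean of $\|\zeta\|_1+\|r\|^2$ is at most $2\|p\|_1$. Fix an outcome with
$$\|\zeta\|_1+\|r\|^2\le16K/c .$$

*Step 3: the minimizer.* Write $u_j(f)$ for the margin of $h_S+f$ at $Z_j$. From $(U,a,E,\zeta)$ the decoder can form
$$\tilde F(f)=\Gamma(f)+\sum_{j\in(U\setminus S)\cup E}\phi(u_j(f))+\sum_{j\in S\setminus E}\phi\big(u_j(f)\wedge\pi_j\big)+\mu\sum_j\zeta_j\langle f,\xi_j\rangle .$$
Because $\phi'(\pi_j)\le\phi'(0)<0$, the function $u\mapsto\phi(u\wedge\pi_j)$ is convex. It has subgradient $\phi'(u)$ for $u\le\pi_j$ and $0$ for $u>\pi_j$.

At $f=\hat h_D$, the loss terms indexed by $J$ and by $A\setminus E$ therefore contribute zero to the subgradient. All other indices of $U$ lie in $D$ and contribute $\phi'(u_j)\xi_j$. By Lemma A.1,
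$$\mu\sum_j\zeta_j\xi_j-\sum_{j\in A\setminus E}\phi'(u_j)\xi_j=\mu r\ \in\ \partial\tilde F(\hat h_D).$$
Since $\tilde F$ is $2\mu$-strongly convex, its minimizer $\tilde h$ satisfies $\|\hat h_D-\tilde h\|^2\le\|r\|^2/4\le4K/c$.

*Step 4: the set $J$.* Apply Lemma A.3 to $\hat h_D-\tilde h$ with accuracy $b/8$. A vector $a'$ with $\|a'\|_1\le256K/(cb^2)$ then determines numbers $\tilde u_j$ with $|\tilde u_j-u_j|\le b/8$.

Let $\tilde I_j$ have endpoints $\tilde u_j$ and $\tilde u_j+\tilde\delta_j$. These lie within $b/4$ of the endpoints of $I_j$, so
$$\tilde J=\{j\in S:\tilde I_j\cap[-5b/4,5b/4]\ne\emptyset\}\supset J .$$
Every $j\in E'=\tilde J\setminus J$ lies in $D$, has $|\delta_j|\ge\tau$, and has $I_j$ meeting $[-3b/2,3b/2]$. Lemma A.2(a) and (1) give $|E'|\le2K/c$.

The message is $x_D=(a,\mathbf 1_E,\zeta,a',\mathbf 1_{E'})$. The decoder returns $D=U\setminus(\tilde J\setminus E')$.

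*Step 5: counting.* The map $D\mapsto(U,x_D)$ is injective. Also $\binom q{m+l}\le2^{-l}\binom qm$, because $g\le m/2$. For $0<\epsilon\le1/3$, it follows that
$$\sum_D\Big(\frac32\Big)^{|J|}\epsilon^{\|x_D\|_1}\le\sum_{l\ge0}\binom q{m+l}\Big(\frac32\Big)^l\cdot\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^{5q}\le4\binom qm e^{15\epsilon q}.$$
By Jensen's inequality, with bars denoting averages over $D$,
$$\ln(3/2)\,\overline{|J|}\le C\,\overline K\ln(1/\epsilon)+15\epsilon q+\ln4 .$$

Now take expectations over $Z_1,\dots,Z_q$ and $\omega$. For each fixed $D$, $\mathbb E|J|$ is $g\ge m/3$ times the probability in (i), and $\mathbb EK=256\,m\theta/t^2$. The choice $\epsilon=\min\{1/3,\theta/t^2\}$ proves (i). If $\theta=0$, let $\epsilon\to0$.

**Part (ii).** Define $J$ with the condition $\min I_j\le b$ in place of $I_j\cap[-b,b]\neq\emptyset$, and make three changes.

- Take $A=D\cap S$ and $E=\{j\in A:u_j<-b\text{ or }|\phi'(u_j)|>\mu\}$. Inequality (2) holds for the indices of $A$ with $u_j\ge-b$. Hence $|E|\le\mathcal N+8K/c$ and $\|p\|_1\le8K/c$.
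- Omit the sum over $S\setminus E$ from $\tilde F$. The subgradient at $\hat h_D$ is still $\mu r$.
- Take $\tilde J=\{j\in S:\min\tilde I_j\le5b/4\}$. For $j\in E'$, either $u_j<-b$ or $I_j$ meets $[-3b/2,3b/2]$. Hence $|E'|\le\mathcal N+2K/c$.

Now $\|x_D\|_1\le CK+2\mathcal N$. Step 5 with $\epsilon=\min\{1/3,\theta/t^2+\mathbb E\mathcal N/m\}$ gives (ii).

**Part (iii).** Let $W$ be the length of $I(Z)\cap[-b,b]$. Then $G\le LW$ and $W\le2b$, and (i) bounds $\mathbb P(W\ge t)$. For $\theta>0$,
$$\mathbb EW\le\sqrt\theta+C\int_{\sqrt\theta}^\infty\frac\theta{t^2}\ln\Big(3+\frac{t^2}\theta\Big)dt+\frac Cm\le C\Big(\sqrt\theta+\frac1m\Big).$$
Integrating $2t\,\mathbb P(W\ge t)$ up to $2b$ gives $\mathbb EW^2\le C(\theta\ln^2(3+1/\theta)+1/m)$. The first term is at most $C\theta\ln^2m$ if $\theta\ge m^{-2}$, and at most $C\sqrt\theta\le C/m$ otherwise. For $\theta=0$, only the term $C/m$ remains. ∎

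### B.2 Proof of Theorem 3.2

Apply Theorem 3.1(iii) to the sample $D^{\setminus n}$, with $\omega=Z_n$ and $h'=\hat h_D$. Then $\theta\le2\theta_n$, which gives both stability bounds.

Since $\phi\ge0$,
$$\mathcal E_n\le\mathbb E\big[\min F_D-\min F_{D^{\setminus n}}\big].$$
Evaluating $F_D$ at $\hat h_{D^{\setminus n}}$ bounds the right side by $\mathbb E\phi(u_{D^{\setminus n}}(Z_n))=\mathbb E\mathcal R[\mathcal A(D^{\setminus n})]$.

Let $V_n=\mathbb E\min F_D$ for a sample of size $n$ with its own penalty $n(\lambda\|\cdot\|^2+\Omega)$. This penalty increases with $n$, so $\mathbb E\min F_{D^{\setminus n}}\ge V_{n-1}$ and $\mathcal E_n\le V_n-V_{n-1}$. The sum over $N<n\le2N$ is at most $V_{2N}$, and $V_{2N}\le2N\rho$ by comparison with $h=0$. The last claim follows from Jensen's inequality, since $(\alpha\vee n)/n^2$ decreases in $n$. ∎

### B.3 Proofs of Theorem 3.3 and Proposition 4.4

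**The five losses.** Let $u_0\ge0$ be the smallest solution of $\phi(u_0)=\rho$. We need $v\ge1/2$, with $v>u_0$, such that $a=-\phi'(v)$ and $\sigma=a(v-u_0)$ satisfy $\sigma\ge\rho/C$.

For the two quadratic losses, $v=(1+u_0)/2$ gives $\sigma=\rho/2$. For the other three take $v=u_0+1$. The ratio $|\phi'(u+1)|/\phi(u)$ is continuous and positive on $[0,\infty)$ and has a positive limit, so it is bounded below.

Take orthonormal vectors $e_0$, $e_*$ and $e_j,e_j'$ for $j\in[d]$, and put $\xi_j=e_0+e_j+e_j'$. Let $Y$ be a uniform sign and $X=Y\xi_j$, with $j$ uniform on $[d]$. Let $h_S(x)=u_0\langle e_0,x\rangle$. Then $\kappa=3$, $\lambda=3/\alpha$ and $\mathcal R[h_S]=\rho$.

For nonempty $T\subset[d]$, set $t_T=(-1)^{|T|}t$ and
$$w^T=(t_T-u_0)e_0+\sum_{j\in T}(ve_j-t_Te_j')+\ell|T|e_*,\qquad \ell^2=\frac{\sigma}{32\lambda N^2}.$$
The margin of $h_S+w^T$ on type $j$ is $v$ if $j\in T$, and $t_T$ otherwise. Let $\Omega$ be the indicator of the convex hull of $0$ and all the $w^T$.

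Suppose that a sample consists of distinct types forming a set $B$, with $|B|\in\{n-1,n\}$. We claim that the minimizer is $w^B$. The smooth part of the objective has gradient $\gamma=-a\sum_{j\in B}\xi_j+2n\lambda w^B$ at $w^B$. It suffices to show $\langle\gamma,w-w^B\rangle\ge0$ for $w=0$ and for every $w=w^T$.

Put $f=2n\lambda\ell^2|B|$, which lies in $[\sigma/32,\sigma/4]$. For nonempty $T\neq B$, using $t\le v/2$ and $0\le u_0<v$,
$$\begin{aligned}\langle\gamma,w^T-w^B\rangle&\ge\frac\sigma2|B\setminus T|+f(|T|-|B|)-4N\lambda\big(2v^2+v^2|B\setminus T|+4Nt^2\big)\\&\ge|B\triangle T|\Big(\frac\sigma{32}-12N\lambda v^2-16\lambda N^2t^2\Big).\end{aligned}$$
The three terms in the first parenthesis come from $e_0$, the $e_j$ and the $e_j'$, respectively. The result is nonnegative when
$$\frac N\alpha\le\frac\sigma{2304v^2},\qquad t^2\le\frac{\sigma\alpha}{3072N^2},$$
which fixes $c_\rho$ and $c_0$. For $w=0$, we have $\|w^B\|^2\le6v^2|B|+\ell^2|B|^2$, so
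$$\langle\gamma,-w^B\rangle\ge|B|\big(\sigma-f-24N\lambda v^2\big)\ge0 .$$
This proves the claim.

Choose $d$ so large that $2N+1$ draws have distinct types with probability at least $1-\epsilon$. The margin identities follow. For the ramp, $|\psi(t)-\psi(-t)|=(t\wedge b)/b$. Taking $t$ maximal and $\epsilon$ small gives the bounds on $\beta_1$ and $Q$. ∎

**The hinge.** By strong convexity, deleting a point changes every margin by at most $\alpha/(2n)$. Lemma A.4 then gives the first claim of Proposition 4.4.

For the second, keep the distribution above. Take $t=1/128$, $u_0=-t$, $\sigma=1$ in the definition of $\ell$, and
$$w^T=(t_T+t)e_0+\tfrac12\sum_{j\in T}e_j+\ell|T|e_*,\qquad w^\emptyset=0 .$$
Let $\Omega(w)=\langle e_0,w\rangle\ge0$ on the convex hull of these points, and $\Omega=\infty$ elsewhere. Types outside $T$ again have margin $t_T$. All margins on the hull are below $1$, so the loss is linear there.

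The $e_0$ coordinate ranges over $[0,2t]$, and the loss and $n\Omega$ together have slope $n-|B|\in\{0,1\}$ along it. The directional derivative from $w^B$ towards any other $w^T$ is therefore at least
$$\tfrac12|B\setminus T|+f(|T|-|B|)-2t-4N\lambda\big(4t^2+\tfrac14|B\setminus T|\big)\ge|B\triangle T|\Big(\frac1{32}-2t-2N\lambda\Big).$$
This is nonnegative because $N\lambda=3N/\alpha\le1/128$. Conclude as before. ∎

### B.4 Proof of Proposition 3.4

**Part (i).** Use Theorem 3.1(ii) as in B.2, with $m=n-1$ and $\tau=t/16$. Its event contains the event that the negative parts differ by at least $t$.

For the exponential, squared hinge and MSE losses, $\phi''\ge1$ on $(-\infty,0]$. Each point counted by $\mathcal N$ thus has Bregman divergence at least $\tau^2/2$, and Lemma A.1 gives $\mathbb E\mathcal N/m\le C\theta_n/t^2$. Integrate as in part (iii) of B.1.

For the other two losses, fix $T>b$ and let $c_T=\min_{[-T-b,0]}\phi''>0$. The total training loss has mean at most $m\rho$, and $\phi(-T)\ge|\phi'(0)|T$. Separating the training margins below $-T$ gives
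$$\frac{\mathbb E\mathcal N}m\le\frac\rho{|\phi'(0)|T}+\frac{C\theta_n}{c_Tt^2}.$$
Let $n\to\infty$, then $T\to\infty$, then $t\to0$.

**Part (ii).** Let $d=10N$. Add to $\mathbb R^d$ orthonormal directions $f_\zeta$, one for each $\zeta\in\{-1,1\}^d$. We use the linear kernel with $\kappa=2$. The vector $YX$ takes one of two forms, each with probability $1/2$:

- *short*: $\sigma e_i$, with $i$ uniform on $[d]$;
- *long*: $\zeta/\sqrt d+f_\zeta$, with $\zeta$ uniform.

Fix $b'>0$ with $\phi'(b')\le\phi'(0)/2$, and put $\sigma^2=N\lambda\min\{1,b'^2/(10\phi(0))\}$. Since $\alpha\ge N$, we have $\sigma^2\le2$.

Write $\hat h_D=(w,\gamma)$ with $w\in\mathbb R^d$. Since $\lambda\|w\|^2\le\phi(0)$, at most $N/10$ indices satisfy $\sigma w_i>b'$. With probability at least $0.4$, $Z_n$ is short and shares its index $i$ with no other short point. By exchangeability, with probability at least $0.3$ this holds together with $\sigma w_i\le b'$.

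The long points $\zeta_j$ are distinct with probability $1-o(1)$. A matrix of independent signs with at most $d$ rows and $d$ columns has operator norm at most $C\sqrt d$ with probability at least $1-2e^{-d}$ (Vershynin, 2018, Theorem 4.4.5). For large $N$, all these events hold together with probability at least $1/4$. Work on their intersection, and let $(\Delta w,\Delta\gamma)=\hat h_D-\hat h_{D^{\setminus n}}$.

Stationarity along $f_{\zeta_j}$ reads
$$2n\lambda\gamma_j=-\phi'\big(\langle\zeta_j,w\rangle/\sqrt d+\gamma_j\big).$$
Monotonicity of $\phi'$ gives $|\Delta\gamma_j|\le|\langle\zeta_j,\Delta w\rangle|/\sqrt d$, and hence $\|\Delta\gamma\|\le C\|\Delta w\|$. Subtracting the two stationarity conditions along $e_i$ gives
$$2n\lambda\Big(\Delta w_i-\sum_j\Delta\gamma_j\,\zeta_{ji}/\sqrt d\Big)=-\sigma\phi'(\sigma w_i)\ge\sigma|\phi'(0)|/2 .$$
The left side is at most $Cn\lambda\|\Delta w\|$. Therefore $\|\Delta w\|/\sqrt d\ge\sqrt\alpha/(CN)$.

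An unseen long point has margin $\langle\zeta,w\rangle/\sqrt d$. By the Paley–Zygmund inequality, $|\langle\zeta,\Delta w\rangle|\ge\|\Delta w\|/2$ with probability at least $3/16$. For one of $\pm\zeta$, at least half of the interval between the two margins lies below zero. Previously seen points have probability at most $2N2^{-d}$, so the lower bound follows. ∎

### B.5 Proof of Theorem 4.2

We show that the *l.o.o.* error is approximately a second difference, in the sample size, of a bounded sequence. In this proof, constants may also depend on $L$ and $\rho_0$.

Let $\vartheta=1/(\mu n)\ge1/n$. We may assume $\vartheta\le1$ and $n\ge8$. Subtract $\psi(-b)$ from $\psi$. This leaves $Q$ unchanged, and now $\psi=0$ on $(-\infty,-b]$, $|\psi|\le1$, and the oscillation of $\psi$ is at most $1$.

Keep $\Gamma$ fixed. Let $D$ have size $m\in[n/2,2n]$, and let $Z,Z'$ be fresh points. Define
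$$P=\psi(u_D(Z)),\quad P'=\psi(u_D(Z')),\quad T=\psi(u_{D+Z'}(Z)),\quad T'=\psi(u_{D+Z}(Z')),$$
$$a_m=\mathbb E\,TT',\qquad b_m=\mathbb E\,PT',\qquad s_m=\mathbb E\,PP'=\mathbb ER_\psi(D)^2\in[0,1].$$

*Step 1: $a_m$ and $b_m$ are within $C\vartheta^{1/4}$ of $s_m$.* Put $u=u_D(Z)$, $v=u_{D+Z}(Z)$ and $M=\max\{1,-u/(2b)\}$. Optimality gives $-\phi'(v)\xi(Z)\in\partial F_D(\hat h_{D+Z})$, and convexity gives $|\phi'(v)|\,v\le\phi(0)$. Hence
$$F_D(\hat h_{D+Z})-F_D(\hat h_D)\le|\phi'(v)|(v-u)\le MW,\qquad W=\phi(0)+2b|\phi'(v)| . \tag{3}$$
By exchangeability and comparison with $h=0$, $\mathbb E\phi(v)\le\rho$. Thus $\mathbb EW\le C$.

Let $M_0=\vartheta^{-1/2}\ge1$. Apply Theorem 3.1(iii) to the competitor equal to $\hat h_{D+Z}$ when $M\le M_0$, and to $\hat h_D$ otherwise. By (3),
$$\mathbb E\big[|T'-P'|\,\mathbf 1\{M\le M_0\}\big]\le C\sqrt{M_0\vartheta}=C\vartheta^{1/4}. \tag{4}$$
Since $P\ne0$ implies $M=1$, (4) gives $|b_m-s_m|\le C\vartheta^{1/4}$.

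By the symmetry between $Z$ and $Z'$,
$$|a_m-2b_m+s_m|=\big|\mathbb E(T-P)(T'-P')\big|\le2\,\mathbb E\big[|T'-P'|\,\mathbf 1\{u_D(Z')\le u\}\big].$$
In view of (4), it remains to bound the probability of
$$\mathcal B=\{M>M_0,\ u_D(Z')\le u,\ T'\ne P'\}.$$

Use the damped competitor
$$h'=\hat h_D+\mathbf 1\{M>M_0\}\,(\hat h_{D+Z}-\hat h_D)/M .$$
By convexity and (3), its excess objective is at most $W$. On $\mathcal B$ we have $u_D(Z')\le-2bM$ and $u_{D+Z}(Z')>-b$. So $h'$ raises the margin of $Z'$ by at least $b$, and $\mathcal B$ is contained in the event of Theorem 3.1(ii) with $t=b$.

We now bound $\mathcal N$, with $\tau=b/16$. It vanishes unless $M>M_0$. A counted point has margins $u_j<-b$ under $D$ and $v_j$ under $D+Z$, with $|v_j-u_j|\ge\tau M$. There are two cases.

- If $\min(u_j,v_j)\le-\tau M/2$, then $\phi(u_j)+\phi(v_j)\ge|\phi'(0)|\tau M_0/2$. The two training losses have total mean at most $(2m+1)\rho$. The expected number of such points is therefore at most $Cm/M_0$.
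- Otherwise $v_j\ge\tau M/2$. Integrating over $[-b,0]$ gives $d(v_j,u_j)\ge cb\tau M/2$. By Lemma A.1 and (3), there are at most $CW$ such points.

Thus $\mathbb E\mathcal N/m\le C\sqrt\vartheta$, and $\mathbb P(\mathcal B)\le C(H(C\sqrt\vartheta)+1/m)\le C\vartheta^{1/4}$. This completes Step 1.

*Step 2: second differences.* Let $Q_m$ be the mean squared *l.o.o.* error at sample size $m$ with the fixed penalty $\Gamma$, so that $Q_n=Q(n)$. For $n/2+2\le m\le2n$, expanding the square and using Step 1 gives
$$0\le Q_m\le\frac2m+a_{m-2}-2b_{m-1}+s_m\le s_{m-2}-2s_{m-1}+s_m+C\vartheta^{1/4}.$$
Let $l=\lceil\vartheta^{-1/8}\rceil\le\lceil n^{1/8}\rceil$. Sum this inequality over $m=n+j$, $|j|<l$, with weights $l-|j|$. The second differences telescope and every $Q_m$ is nonnegative, so
$$l\,Q_n\le s_{n-1-l}-2s_{n-1}+s_{n-1+l}+Cl^2\vartheta^{1/4}\le2+Cl^2\vartheta^{1/4}.$$
Hence $Q(n)\le C\vartheta^{1/8}$. ∎
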